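# The Random Walk for MAX-SAT Has Approximation Threshold 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirsch studied the walk that repeatedly flips a random variable of a random unsatisfied clause. He proved that, with restarts, it finds a $(1-\epsilon)$-approximate solution of MAX-$k$-SAT in time $c_{k,\epsilon}^N$, where $N$ is the number of variables and $c_{k,\epsilon}<2$. He asked for a good approximation ratio for local search of this kind in *polynomial* time.

We determine for which $\epsilon$ the exponential factor is necessary when walks of any length are allowed. On every formula in CNF, whatever its clause lengths, and from every initial assignment, a single walk reaches $3/4$ of the optimum in expected polynomial time. For every fixed $\eta\in(0,1/4]$, there are formulas in 2-CNF on which the ratio $3/4+\eta$ takes $e^{\Omega(\eta^2N)}$ steps, under any policy of restarts from uniformly random assignments. Thus, for every $k\ge2$, the base $c_{k,\epsilon}$ can be lowered to 1 if and only if $\epsilon\ge1/4$.

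We also show that the greedy moves of WalkSAT are harmful in the worst case. With rational noise $p<1$ and random restarts, WalkSAT needs exponential time for any fixed ratio above $(4-p)/(6-2p)$, which is less than $3/4$.

## 1 Introduction

Many local search programs for the maximum satisfiability problem (*MAX-SAT*) are built around one step: choose an unsatisfied clause at random and flip one of its variables. This paper finds the worst-case approximation ratio of the simplest such procedure. We first fix the terminology, then recall the related work and describe our results.

**Basic definitions.** A formula $F$ in *CNF* is a multiset of $K\ge1$ nonempty clauses over variables $x_1,\dots,x_N$. No variable occurs twice in a clause. A *$j$-clause* has exactly $j$ literals, and a formula is in *$k$-CNF* if its clauses have at most $k$ literals.

For an assignment $A\in\{0,1\}^N$, let $\mathrm{Val}(A)$ be the number of satisfied clauses, and let $u(A)=K-\mathrm{Val}(A)$. We write $A^i$ for $A$ with $x_i$ flipped. The maximum of $\mathrm{Val}$ is denoted by $m$, and $\mathrm{Val}(A)/m$ is the *ratio* of $A$. Averaging over all assignments gives $K\le2m$. Finally, $H_N=1+\frac12+\dots+\frac1N$.

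**Worst-Case Time Bounds for the Random Walk.** Papadimitriou [19] and Schöning [22] analysed random walks on satisfiable formulas. Hirsch [14] observed that choosing the unsatisfied clause at random extends their argument to MAX-$k$-SAT. Up to a polynomial factor, he obtained the ratio $1-\epsilon$ in time $(2-\frac{2\epsilon}{k(1+\epsilon)})^N$, with a better base for $k=2$. Liu [16] and Buhrman et al. [4] improved the bound by counting good initial assignments. For general formulas in $k$-CNF, all these bounds are exponential at $\epsilon=1/4$.

Other exponential-time approximation algorithms appear in [2,6]. Since the refutations of the Exponential Time Hypothesis in 2026, MAX-$k$-SAT of bounded density is even known to be solvable in subexponential time (see [17, Proposition 3.11]). Our lower bounds concern specific algorithms and are unconditional. The earlier lower bounds for random walks in [1,5,7,13] concern the time needed to find a *satisfying* assignment.

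**Approximation Algorithms for MAX-SAT.** Because of 1-clauses, a random assignment guarantees only the ratio $1/2$. The ratio $3/4$ was obtained using network flows [24], linear programming [8], and a carefully randomized greedy rule [20]. Semidefinite programming gives better ratios (see, e.g., [3]).

If every clause has exactly $k$ literals, a local optimum satisfies a fraction $k/(k+1)$ of the clauses [12], and local search with a modified objective function reaches $1-2^{-k}$ [15]. Neither guarantee exceeds that of a random assignment.

**Local Search Algorithms and Our Results.** The third open question of [14] asks for a polynomial-time local search algorithm with a good ratio. We show that the walk of [14] is such an algorithm, provided that it is allowed to run longer, and we locate its limit. Let $\eta\in(0,1/4]$ be fixed and let $N$ be large. In the lower bounds, all initial assignments are uniformly random.

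- The ratio $3/4-\eta$ is reached in $O(N/\eta)$ expected flips on every formula in CNF (Theorem 1). For $\eta\le1/20$, this order is optimal (Proposition 6).
- The ratio $3/4$ is reached in expected polynomial time (Theorem 1).
- The ratio $3/4+\eta$ needs $e^{\Omega(\eta^2N)}$ steps on some formulas in 2-CNF, even with restarts (Theorem 2). With restarts, $e^{O(\eta N)}$ steps suffice on every formula (Theorem 7).
- WalkSAT [18,23] with rational noise $p$ needs exponential time for any fixed ratio above $(4-p)/(6-2p)$, again on formulas in 2-CNF (Theorem 8).

We know of no earlier proof that the walk achieves a ratio above $1/2$ on general formulas in polynomial time.

The upper bound uses an average of entropies over subsets of variables, as studied by Han [11]. We evaluate it by revealing the variables in random order, a device familiar from Radhakrishnan's proof of Bregman's theorem [21]. The lower bounds use the standard exponential drift argument [10]. On the first hard formula, the walk behaves like a noisy voter model [9].

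**Organization of the Paper.** Section 2 establishes the threshold. Section 3 treats weights, the running time on both sides of the threshold, and greedy moves. Section 4 lists the remaining questions.

## 2 Main Result

The analysis in [14] follows the distance to an optimal assignment, and this distance need not decrease on average. We add an entropy term to it. Roughly speaking, a clause that is false too often either pushes the walk towards the optimum or makes its position less predictable. Both kinds of progress are bounded, so the walk cannot stay among poor assignments for long.

The argument is tight for a clause $x\vee\bar y$ whose variables are unbiased and are both true in the optimum. Repairing this clause is equally likely to move towards the optimum and away from it. Our hard formula consists almost entirely of such clauses.

**Algorithm 1** (the walk of [14], with no limit on its length)

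**Input:** *A formula $F$ in CNF and an assignment $A_0$.*

**Output:** *The best assignment seen when the walk is stopped.*

**Method:** For $t=0,1,2,\dots$:

1. If $u(A_t)=0$, stop.
2. Choose uniformly a clause falsified by $A_t$, choose uniformly a variable $x_i$ of this clause, and put $A_{t+1}=A_t^i$. □

A *run with restarts* begins at a uniformly random assignment. At any moment, according to any rule, it may abandon its walk and begin another one at a fresh uniformly random assignment. Its *length* is the total number of assignments considered.

Suppose that one walk from a random start succeeds within $T$ assignments with probability at most $P$. Then a run of length $T$ succeeds with probability at most $TP$: extend each of its at most $T$ walks to $T$ assignments and take a union bound.

**Theorem 1** *Let $F$ be any formula in CNF, let $A_0$ be any assignment, and let $0<\eta\le1/4$. The expected number of flips until Algorithm 1 reaches a ratio greater than $3/4-\eta$ is at most*
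$$\frac8\eta\Big(N+H_N\ln\frac{10N}\eta\Big).$$
*The expected number of flips until it reaches a ratio at least $3/4$ is at most $32m(N+H_N\ln(40Nm))$.*

**Theorem 2** *Let $0<\eta\le1/4$ and $N\ge2$. There is a formula with $N$ variables and $O(N^2/\eta)$ clauses, all of them 2-clauses, with the following properties. Its optimum satisfies $m\ge(1-\eta/2)K$, but any run of Algorithm 1 with restarts, of length $T$, reaches the ratio $3/4+\eta$ with probability at most $5T^2e^{-\eta^2N/3}$.*

We begin with Theorem 1. Let $\chi_C(A)$ be 1 if $A$ falsifies the clause $C$, and 0 otherwise. Write $i\in C$ if $x_i$ or $\bar x_i$ occurs in $C$. Let $\omega_i=1/|C|$ be the probability of flipping $x_i$ once $C$ is chosen. For a function $\phi$ on assignments, put
$$L_C\phi(A)=\chi_C(A)\sum_{i\in C}\omega_i\big(\phi(A^i)-\phi(A)\big),\qquad L\phi=\sum_{C\in F}L_C\phi .$$
If $u(A)>0$, then
$$\mathbf E\big[\phi(A_{t+1})-\phi(A_t)\mid A_t=A\big]=L\phi(A)/u(A).\tag{1}$$

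**Lemma 3** *Let $0<\xi\le1$, and let $\pi$ be a probability distribution with $\pi(A)\ge\xi2^{-N}$ for every assignment $A$. Put $R=2N+H_N\ln(1/\xi)$. There is a function $\phi:\{0,1\}^N\to[0,R]$ such that*
$$\mathbf E_\pi[\mathrm{Val}+L\phi]\ge\tfrac34m .$$

**PROOF.** Exchanging $x_i$ and $\bar x_i$ throughout affects neither the walk nor the statement. We may therefore assume that the all-ones assignment is optimal. Then $m$ is the number of clauses that contain a positive literal.

*The function $\phi$.* For a set $I$ of indices, let $\pi_I(A)$ be the probability under $\pi$ of agreeing with $A$ on $I$. Define
$$b_i=2\Pr_\pi[x_i=1]-1,\qquad g_i=1+\min\Big\{\frac16,\frac{b_i^2}2\Big\},$$
$$\psi(A)=\sum_{s=1}^N\frac1{s\binom Ns}\sum_{|I|=s}\ln\frac1{\pi_I(A)},\qquad \phi(A)=\psi(A)+\sum_{i:\,A(x_i)=1}g_i .$$
Since $\xi2^{-|I|}\le\pi_I(A)\le1$, we have
$$0\le\phi\le N\ln2+H_N\ln(1/\xi)+\tfrac76N\le R.$$

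Call $\lambda_C=\mathbf E_\pi[\chi_C-L_C\phi]$ the *loss* of $C$. Then $\mathbf E_\pi[\mathrm{Val}+L\phi]=\sum_C(1-\lambda_C)$. It suffices to prove that $\lambda_C\le1/4$ if $C$ has a positive literal, and that $\lambda_C\le1$ otherwise.

*A bound on the loss.* Fix $C$. Draw $A$ from $\pi$ and, independently, draw a uniformly random ordering $\sigma$ of all $N$ variables. For $i\in C$, let $v_i$ be the probability that the literal of $x_i$ in $C$ is false. Let $q_i=q_i(A,\sigma)\in(0,1)$ be the conditional probability of the same event, given the values of the variables preceding $x_i$.

Let $I\ni i$ have size $s$. The probability that $I$ consists of $i$ and its predecessors is $1/(N\binom{N-1}{s-1})=1/(s\binom Ns)$. Hence, if $A$ falsifies $C$,
$$\psi(A^i)-\psi(A)=\sum_{I\ni i}\frac{1}{|I|\binom N{|I|}}\ln\frac{\pi_I(A)}{\pi_I(A^i)}=\mathbf E_\sigma\ln\frac{q_i}{1-q_i}.$$
It follows that
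$$\lambda_C=\mathbf E\big[\chi_C\,(1+c+\ln Q)\big]\le e^c\,\mathbf E[\chi_CQ],\tag{2}$$
where the inequality is $1+y\le e^y$, and
$$c=\sum_{\bar x_i\in C}\omega_ig_i-\sum_{x_i\in C}\omega_ig_i,\qquad Q=\prod_{i\in C}\Big(\frac{1-q_i}{q_i}\Big)^{\omega_i}.$$

Put $f_i(q)=q^{1-\omega_i}(1-q)^{\omega_i}$. This function is concave on $[0,1]$, and its maximum is $\omega_i^{\omega_i}(1-\omega_i)^{1-\omega_i}$. We claim that for a fixed $\sigma$ in which $x_a$ is the first variable of $C$,
$$\mathbf E_\pi[\chi_CQ]\le f_a(v_a)\prod_{i\in C,\ i\ne a}\max f_i .\tag{3}$$

Indeed, $\chi_CQ=\prod_{i\in C}J_if_i(q_i)/q_i$, where $J_i$ indicates that the literal of $x_i$ is false. Let $x_l$ be the last variable of $C$, and condition on the values of all its predecessors. This determines $q_l$ and all the other factors, and $J_l$ has conditional mean $q_l$. So the last factor may be replaced by $f_l(q_l)$, which is at most $\max f_l$. Repeat this until only the factor of $x_a$ remains. Its mean is $\mathbf E_\pi f_a(q_a)$, which is at most $f_a(v_a)$ by concavity. This proves (3).

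For a 1-clause that is false with probability $v$, (3) gives $\mathbf E[\chi_CQ]\le1-v$. Substituting $\ln Q\le\ln z-1+Q/z$ in the equality of (2), we obtain
$$\lambda_C\le v(c+\ln z)+(1-v)/z\qquad\text{for every }z>0.\tag{4}$$

*Case 1: $C=\bar x_i$.* Here $c=g_i$. Take $z=(1-v)/v$, so that $v=1/(1+z)$ and $b_i=(1-z)/(1+z)$. Since $(1+\sqrt z)^2\le2(1+z)^2$, we have $b_i^2/2\le(1-\sqrt z)^2$. Together with $\ln z\le2(\sqrt z-1)$, this gives $g_i+\ln z\le z$. By (4), $\lambda_C\le vz+v=1$.

*Case 2: $C=x_i$.* Here $c=-g_i$ and $v=(1-b)/2$, where $b=b_i$. If $g_i=7/6$, take $z=4.1$. Then (4) is a convex combination of $\ln4.1-7/6$ and $1/4.1$, and both are below $0.245$.

Otherwise $g_i=1+b^2/2$ and $b<1/\sqrt3<0.58$. Take $z=3$ and use $\ln3<1.1$:
$$\lambda_C\le\frac{1-b}2\Big(\frac1{10}-\frac{b^2}2\Big)+\frac{1+b}6=\frac{13+7b-15b^2+15b^3}{60}.$$
The right-hand side is increasing, because $7-30b+45b^2$ has no real root. Its value at $b=0.58$ is below $0.2495$.

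*Case 3: $C=x_i\vee\bar x_l$.* Put $b=b_l$. Then $c=(g_l-g_i)/2\le b^2/4$. Both $f_i$ and $f_l$ have maximum $1/2$, and $f_l(v_l)=\frac12\sqrt{1-b^2}$. The variable $x_l$ precedes $x_i$ with probability $1/2$, so (2) and (3) give
$$\lambda_C\le e^{b^2/4}\cdot\frac{1+\sqrt{1-b^2}}8\le\frac14e^{b^2/4}\Big(1-\frac{b^2}4\Big)\le\frac14 .$$

*Case 4: all other clauses.* Let $j=|C|\ge2$. By (2) and (3), $\lambda_C\le e^cM_j$, where $M_j=\frac1j(1-\frac1j)^{j-1}$ decreases with $j$. Since $c\le7/6$, we always have $\lambda_C\le e^{7/6}/4<1$.

Suppose that $C$ has a positive literal. If $j=2$, both literals are positive and $c\le-1$. If $j\ge3$, then $c\le(\frac76(j-1)-1)/j$. This yields the following bounds.

| $j$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| $c\le$ | $-1$ | $4/9$ | $5/8$ | $11/15$ | $7/6$ |
| $M_j\le$ | $1/4$ | $4/27$ | $27/256$ | $256/3125$ | $3125/46656$ |
| $\lambda_C<$ | 0.10 | 0.24 | 0.20 | 0.18 | 0.22 |

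All the losses are as required. □

**PROOF of Theorem 1.** Let $\tau$ be the first time at which the ratio exceeds $3/4-\eta$. We may assume $\tau>0$. Fix an integer $M\ge1$ and put $\tau'=\min(\tau,M)$. Before time $\tau$ we have $u(A_t)>0$, so we can define
$$\mu(A)=\mathbf E\sum_{t<\tau'}\frac{\mathbf 1[A_t=A]}{u(A_t)},\qquad Z=\sum_A\mu(A)\ge\frac{\mathbf E\tau'}K .$$
Put $z=10N/\eta$ and $\xi=z^{-2}$. Apply Lemma 3 to
$$\pi(A)=(1-\xi)\mu(A)/Z+\xi2^{-N}.$$
It supplies a function $\phi$ with values in $[0,R]$, where $R=2(N+H_N\ln z)$. This function depends on the law of the walk but is not itself random. Hence (1) gives
$$\sum_A\mu(A)L\phi(A)=\mathbf E\phi(A_{\tau'})-\phi(A_0)\le R .$$
On the support of $\mu$ we have $\mathrm{Val}\le(3/4-\eta)m$. Everywhere, $\mathrm{Val}+L\phi\le m+KR\le m(1+2R)$. Therefore
$$\tfrac34m\le\mathbf E_\pi[\mathrm{Val}+L\phi]\le(\tfrac34-\eta)m+R/Z+\xi m(1+2R).$$
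From $H_N\le N$ and $\ln z\le z-1$ we get $1+2R\le5Nz$, and so $\xi(1+2R)\le\eta/2$. Thus $Z\le2R/(\eta m)$, and $\mathbf E\tau'\le KZ\le4R/\eta$. Letting $M\to\infty$ proves the first bound.

For the second bound, take $\eta=1/(4m)$. An integer greater than $(3m-1)/4$ is at least $3m/4$. □

The lower bounds use the following form of the drift argument.

**Lemma 4** *Let $Y_0,Y_1,\dots$ be an adapted process with steps in $\{-1,0,1\}$, let $\theta$ be a stopping time, and let $\delta>0$ and $Y_0\le y_0<y_1$. Suppose that whenever $t<\theta$ and $Y_t>y_0$, a step down is at least $1+\delta$ times as likely as a step up, given the past. Then for every integer $T\ge1$,*
$$\Pr[\theta<T\text{ and }Y_\theta\ge y_1]\le T(1+\delta)^{y_0+1-y_1}.$$

**PROOF.** Put $V_t=(1+\delta)^{Y_{\min(t,\theta)}-y_0-1}$, and let $t<\theta$. If $Y_t>y_0$, the expected increment of $V$ is
$$V_t\Big(\delta\Pr[\text{up}]-\frac\delta{1+\delta}\Pr[\text{down}]\Big)\le0.$$
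If $Y_t\le y_0$, then $V_{t+1}\le1$. Since $V_0\le1$, we get $\mathbf EV_{T-1}\le T$. Now apply Markov's inequality. □

**PROOF of Theorem 2.** Put $r=\lceil1/\eta\rceil$. For every pair $i<l$, take

- $r$ copies of each of $x_i\vee\bar x_l$ and $\bar x_i\vee x_l$;
- one copy of each of $x_i\vee x_l$ and $\bar x_i\vee\bar x_l$.

Then $K=(2r+2)\binom N2$. An assignment with $Y=(\frac12+b)N$ true variables satisfies exactly
$$(2r+1)\binom N2-(r-1)Y(N-Y)$$
clauses. So $m=(2r+1)\binom N2\ge(1-\eta/2)K$, and the ratio of the assignment is at most
$$1-\frac{2(r-1)}{2r+1}\Big(\frac14-b^2\Big)\le\frac34+\frac{3\eta}8+b^2 .$$
The ratio $3/4+\eta$ therefore requires $|b|\ge\frac34\sqrt\eta$. Let $\theta$ be the first time at which this inequality holds.

The probabilities that $Y$ increases and decreases, multiplied by $u(A)$, are
$$P_+=\frac r2Y(N-Y)+\binom{N-Y}2,\qquad P_-=\frac r2Y(N-Y)+\binom Y2 .$$
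Let $b>\frac38\sqrt\eta$. Then $P_--P_+=bN(N-1)\ge bN^2/2$ and $P_+\le(r+1)N^2/8$. As $r+1\le3/(2\eta)$, we get $P_-\ge(1+\delta)P_+$ with $\delta=\eta^{3/2}\le1/8$. The same holds with true and false exchanged.

By Hoeffding's inequality, the initial assignment has $|b|\le\frac38\sqrt\eta$ except with probability $2e^{-9\eta N/32}$. Apply Lemma 4 to $Y$ and to $N-Y$, with
$$y_0=(\tfrac12+\tfrac38\sqrt\eta)N,\qquad y_1=(\tfrac12+\tfrac34\sqrt\eta)N.$$
Since $\ln(1+\delta)\ge\frac89\delta$, one walk succeeds within $T$ assignments with probability at most
$$2e^{-9\eta N/32}+\tfrac94Te^{-\eta^2N/3}\le5Te^{-\eta^2N/3}.$$
Restarts multiply this bound by at most $T$. □

**Remark 5** *For MAX-2-SAT, Hirsch lowers his constant by passing to formulas without 1-clauses [14, Sect. 3.3]. The formulas of Theorem 2 have no 1-clauses, so restricting the input in this way does not move the threshold.*

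## 3 Generalizations and improvements

### 3.1 Weighted MAX-SAT

Give the clauses positive real weights, and choose an unsatisfied clause with probability proportional to its weight, as in [14, Sect. 3.1]. Let $\mathrm{Val}$, $u$, $K$ and $m$ denote total weights, and weight the sum defining $L$ accordingly. Lemma 3 was proved clause by clause, so it remains valid, and so does the first bound of Theorem 1. That bound does not depend on the weights.

### 3.2 Long walks are needed below the threshold

The walks in [14] make $N-1$ or $3N$ flips. No fixed multiple of $N$ is enough to approach $3/4$.

**Proposition 6** *Fix $0<\eta\le1/20$. For every sufficiently large even $N$, there is a formula in 2-CNF with $N$ variables on which Algorithm 1, from a uniformly random start, reaches the ratio $3/4-\eta$ within $N/(6000\eta)$ flips with probability only $e^{-\Omega_\eta(N)}$.*

**PROOF.** Let $F_0$ be the formula of Theorem 2 on $n=N/2$ variables, and let $m_0$ be its optimum. Add $n$ new variables, each with $\lceil20\eta m_0/n\rceil$ copies of its positive 1-clause. For large $n$, the number $W$ of new clauses lies between $20\eta m_0$ and $21\eta m_0$.

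The steps that choose a clause of $F_0$ form a walk on $F_0$. Except with exponentially small probability, this walk satisfies fewer than $(3/4+\eta)m_0$ clauses throughout. As long as it does so, at least $m_0/5$ clauses of $F_0$ are false, and each step chooses a new clause with conditional probability at most $105\eta$.

The number of such steps is thus dominated by a binomial variable of mean at most $0.035n$. Except with exponentially small probability, there are at most $0.05n$ such steps, and at most $0.55n$ new variables are true initially. In that case every visited assignment has
$$\mathrm{Val}<(\tfrac34+\eta)m_0+0.6W\le(\tfrac34-\eta)(m_0+W),$$
where we used $2\eta m_0\le0.1W\le(0.15-\eta)W$. □

### 3.3 The exponent above the threshold

The next theorem shows that the base of the exponential tends to 1 as the ratio decreases to $3/4$. We do not optimize its constant, so it is informative only for small $\eta$. For a different algorithm, an exponent linear in the excess ratio was obtained in [6].

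**Theorem 7** *There is an absolute constant $B$ with the following property. Let $0<\eta\le1/4$, and let $N$ be sufficiently large in terms of $\eta$. On every formula in CNF with $N$ variables, Algorithm 1, from a uniformly random start, reaches the ratio $3/4+\eta$ within $\lceil18N/\eta\rceil$ flips with probability at least $\frac14e^{-B\eta N}$.*

**PROOF.** If $\eta>1/4000$, it suffices that the initial assignment is optimal with probability at least $2^{-N}$. Otherwise put $\kappa=40\eta\le1/100$, and assume again that the all-ones assignment is optimal.

For the analysis only, define a *tilted* walk. In a clause $x_i\vee\bar x_l$ it uses $\omega_i=(1+\kappa)/2$ and $\omega_l=(1-\kappa)/2$. In all other clauses it behaves as Algorithm 1.

We claim that for the tilted walk, Lemma 3 holds with $3/4+\kappa/20$ in place of $3/4$. Formulas (2) and (3) are valid for these $\omega_i$. Cases 1, 2 and 4 are unchanged, and in them every clause with a positive literal has loss at most $0.2495\le1/4-\kappa/20$.

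In Case 3, put $b=b_l$ and $y=(1-\kappa)b^2/4$. Then $c\le-\kappa+y$. The inequality $\ln(1+x)\le x$ gives
$$\max f_i=\max f_l\le\tfrac12e^{\kappa^2}\le\tfrac12\,2^\kappa ,$$
and Bernoulli's inequality gives
$$f_l(v_l)=\tfrac12(1+b)^\kappa(1-b^2)^{(1-\kappa)/2}\le\tfrac12\,2^\kappa(1-2y).$$
Averaging (3) over the two orders of $x_i$ and $x_l$, we obtain
$$\lambda_C\le\tfrac14e^{-\kappa+\kappa^2}2^\kappa e^y(1-y)\le\tfrac14e^{-\kappa/4}\le\tfrac14-\tfrac\kappa{20}.$$
This proves the claim.

The proof of Theorem 1 now applies with $3/4+2\eta$ in place of $3/4$. For large $N$, the tilted walk exceeds the ratio $3/4+\eta$ after at most $9N/\eta$ expected flips. Let $\mathcal E$ be the event that this happens within $T=\lceil18N/\eta\rceil$ flips. Its probability for the tilted walk is at least $1/2$.

Let $W$ be the likelihood ratio of the tilted walk to Algorithm 1, for the first $T$ choices of a clause and a variable. Under Algorithm 1, given the past and the chosen clause, a step multiplies $W$ either by 1, or by $1\pm\kappa$ with equal probabilities. So $\mathbf EW^2\le(1+\kappa^2)^T$. By the Cauchy–Schwarz inequality,
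$$\tfrac14\le\big(\mathbf E[W\mathbf 1_{\mathcal E}]\big)^2\le e^{\kappa^2T}\Pr[\mathcal E].$$
Finally, $\kappa^2T=O(\eta N)$. □

### 3.4 Greedy moves lower the ratio

The *break value* of a variable is the number of satisfied clauses that its flip would falsify. WalkSAT with noise $p$ [18,23] chooses an unsatisfied clause uniformly. If the clause has a variable of break value 0, it flips such a variable. Otherwise it flips a uniformly random variable of the clause with probability $p$, and a variable of least break value with probability $1-p$.

**Theorem 8** *Fix a rational $p\in[0,1]$ and $\eta>0$. There is $\gamma>0$ such that, for infinitely many $N$, some formula in 2-CNF with $N$ variables and $O(N^2)$ clauses has the following property. Any run of WalkSAT with noise $p$ and restarts, of length $T$, reaches the ratio*
$$\frac{4-p}{6-2p}+\eta$$
*with probability at most $T^2e^{-\gamma N}$.*

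For example, the fraction equals $7/10$ for $p=1/2$ and $2/3$ for $p=0$. The idea is to make greedy moves work against a group of 1-clauses, so that the search stays among assignments that are essentially no better than random ones.

**PROOF.** Put $\omega=1-p/2$ and $\rho=(1-\omega)/\omega\le1$, with the convention $\rho^0=1$. An integer $d\ge1$ and a rational $\zeta\in(0,1/2)$ will be chosen at the end. Fix an integer $D>4/\zeta$. For large $n$, take disjoint blocks of variables $X_0,\dots,X_d$ with $|X_i|=nD^{d-i}$.

The formula consists of the following groups. The weight of a group is divided equally among its clauses, and groups of weight 0 are omitted.

- For each $0\le i<d$, the clauses $\bar x\vee y$ with $x\in X_i$ and $y\in X_{i+1}$, of total weight $\rho^i$.
- The clauses $x$ with $x\in X_0$, of total weight $\omega/2$.
- The clauses $\bar x$ with $x\in X_d$, of total weight $\omega\rho^d/2$.
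- For each $i$, two *padding* groups, each of total weight $\zeta$: the clauses $x$ with $x\in X_i$, and the clauses $\bar x$ with $x\in X_i$.

Multiplying the weights by a suitable constant times $n^2$ turns them into integer multiplicities, with $O(N^2)$ clauses in total. We keep the unscaled weights in the calculations.

*The greedy choice.* Because of the padding, the break value of a variable in $X_i$ is at least $\zeta/|X_i|$. It is at most the weight of all clauses containing the variable, which is at most $4/|X_i|$. So no break value is 0, and every variable of $X_i$ has a smaller break value than every variable of $X_{i+1}$. Hence, in a clause $\bar x\vee y$, WalkSAT flips $x$ with probability $\omega$ and $y$ with probability $1-\omega=\omega\rho$.

*The drift.* Let $a_i$ be the fraction of true variables in $X_i$, and put $a_{-1}=a_{d+1}=1/2$. For $0\le i\le d$, the probabilities that $a_i$ increases and decreases, multiplied by $u(A)$, are
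$$P_+=(\omega\rho^ia_{i-1}+\zeta)(1-a_i),\qquad P_-=\big(\omega\rho^i(1-a_{i+1})+\zeta\big)a_i .$$
Let $\theta$ be the first time at which $|a_i-1/2|\ge\zeta$ for some $i$, and put $h=1/2+\zeta$. Before time $\theta$ we have $a_{i-1},a_{i+1}\le h$. If also $a_i>h-\zeta^2/2$, then
$$P_--P_+\ge\omega\rho^i(a_i-h)+\zeta(2a_i-1)\ge-\tfrac12\zeta^2+2\zeta^2-\zeta^3\ge\zeta^2 .$$
Since $P_+\le2$, it follows that $P_-\ge(1+\zeta^2/2)P_+$.

Similarly, put $h'=1/2-\zeta$. If $a_i<h'+\zeta^2/2$ before time $\theta$, then
$$P_+-P_-\ge\omega\rho^i(h'-a_i)+\zeta(1-2a_i)\ge\zeta^2,$$
and so $P_+\ge(1+\zeta^2/2)P_-$.

Every block has $\Omega(N)$ variables. Hence, except with probability $e^{-\Omega(N)}$, all $a_i$ start within $\zeta/2$ of $1/2$. Apply Lemma 4 to the numbers of true and of false variables in each block, with
$$\delta=\zeta^2/2,\qquad y_0=(h-\zeta^2/2)|X_i|,\qquad y_1=h|X_i|.$$
For large $N$ this gives $\Pr[\theta<T]\le Te^{-\gamma N}$, where $\gamma>0$ does not depend on $n$. Restarts contribute another factor $T$.

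*The ratio before time $\theta$.* Put $\Lambda=\sum_{i<d}\rho^i\ge1$. The all-ones assignment shows that $m\ge\Lambda+\omega/2$. Before time $\theta$,
$$\mathrm{Val}\le(\tfrac34+\zeta)\Lambda+(\tfrac12+\zeta)\tfrac\omega2+\tfrac12\rho^d+(d+1)\zeta .$$
As $\rho^d\le\Lambda/d$, the ratio is at most
$$\frac{3+\omega/\Lambda}{4+2\omega/\Lambda}+\frac1{2d}+(d+2)\zeta .$$
When $d\to\infty$, we have $\omega/\Lambda\to\omega(1-\rho)=1-p$, so the first term tends to $(4-p)/(6-2p)$. Choose $d$ large, and then $\zeta$ small, so that the whole expression is below $(4-p)/(6-2p)+\eta$. □

## 4 Conclusion

For MAX-SAT, and for MAX-$k$-SAT with any $k\ge2$, the best worst-case ratio that the random walk attains in expected polynomial time is exactly $3/4$. Up to this ratio, the walk needs neither restarts nor a random initial assignment. Beyond it, no choice of walk lengths or of random restarts removes the exponential factor in Hirsch's bound. WalkSAT with any fixed rational noise $p<1$ falls short of $3/4$.

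### 4.1 Further work

Formulas (2) and (3) hold for any flip probabilities that do not depend on the current assignment. They could therefore be used to study walks guided by a precomputed bias. It would also be natural to adapt them to MAX-$k$-CSP, where a constraint has several falsifying patterns and one flip need not repair it.

### 4.2 Open Questions

1. For the ratio $3/4+\eta$, the best worst-case running time of the walk with restarts lies between $e^{\Omega(\eta^2N)}$ and $e^{O(\eta N)}$. What is the correct dependence on $\eta$?
2. What is the exact polynomial-time ratio of WalkSAT with noise $p<1$? Theorem 8 gives only an upper bound.
3. Is there a simple rule, using only the break values in the chosen clause, that guarantees a ratio above $3/4$ in polynomial time?
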